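# EXACT PACKING OF SPANNING TREES IN CAPACITATED NETWORKS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $G$ be a connected graph with $n$ vertices and $m$ edges, with nonnegative integer costs and capacities, and let $k$ be a positive integer. Suppose that none of these costs and capacities, nor $k$, exceeds $U$. We give a randomized algorithm that, with high probability, finds $k$ spanning trees of minimum total cost within the capacities, or reports that they do not exist, in time $m^{1+o(1)}\log^{O(1)}U$. The packing is exact and has at most $4m$ distinct trees. It is returned in an implicit form of size $O(m\log 2k)$, from which any one tree can be read in $O(n+\log k)$ steps. Earlier exact algorithms use on the order of $n^2$ maximum flows, or time at least proportional to $kn$. The same bound follows for maximum fractional tree packing, for covering by forests, and for decomposing a point of the spanning tree polytope whose coordinates have a common denominator at most $U$.

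## 1. INTRODUCTION

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and $m$ edges, where each edge $e$ has a nonnegative integer capacity $u(e)$. Parallel edges are allowed and loops are not. A *packing* is a sequence $T_1,\dots,T_k$ of spanning trees, possibly with repetitions, in which each edge $e$ appears at most $u(e)$ times. For a partition $\{S_1,\dots,S_p\}$ of $V$, write $\delta(S_1,\dots,S_p)$ for the set of edges that join different classes. By the theorem of [Tutte, 1961] and [Nash-Williams, 1961], a packing of $k$ trees exists if and only if $k$ is at most the *strength*

$$\sigma=\min_{p\ge2,\ \{S_1,\dots,S_p\}}\frac{u\big(\delta(S_1,\dots,S_p)\big)}{p-1}. \tag{1}$$

If every use of $e$ costs $d(e)\ge 0$, the edge multiplicities of a cheapest packing are given by the *reinforcement problem*

$$\min dx \tag{2}$$

$$x\big(\delta(S_1,\dots,S_p)\big)\ge k(p-1)\quad\text{for each partition of }V, \tag{3}$$

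$$0\le x\le u. \tag{4}$$

Algorithms for reinforcement appear in [Cunningham, 1985], [Gabow, 1998] and [Barahona, 2006]. The last one finds an integer optimum of (2)-(4) in $O(n^4)$ time. It tells us which edges to buy, but it does not produce the trees.

Producing the trees has been more expensive. Packing with capacities was reduced to $O(n^2)$ maximum flows in [Barahona, 1995]. In [Gabow and Manu, 1998], integral and fractional packings with $O(m)$ distinct trees are found in $O(n^3m\log(n^2/m))$ time. A fractional packing within a factor $1-\epsilon$ of the optimum can be found, in implicit form, in $\tilde O(m/\epsilon^2)$ time [Chekuri and Quanrud, 2017]. Recently the number $\sigma$ was computed in almost linear time for polynomially bounded capacities [Chandrasekaran and Sagar, 2026].

The closest work is [Fleischmann et al., 2026b], where a minimum cost packing is found in $m^{1+o(1)}$ time when all capacities are one and the costs are polynomially bounded. Concurrent results of Terao, of Arkhipov and Kolmogorov, and of Gholami et al. are discussed in that paper. To apply such an algorithm to a capacitated network one has to replace each edge by parallel copies, and this gives at least $k(n-1)$ edges.

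With capacities, even writing the answer is an obstacle. Take a cycle on $n$ vertices with all capacities equal to $n-1$, and let $k=n$. The only packing consists of all $n$ spanning trees, so an explicit list has quadratic size. We use the following format instead.

A *schedule* is a binary hierarchy of intervals. Its root is $\{1,\dots,k\}$. An interval $I$ either is a leaf or has two children, formed by its first $\lfloor |I|/2\rfloor$ and its last $\lceil |I|/2\rceil$ elements. Each interval has a list of edges *recorded* at it, and $T_j$ consists of the edges recorded at the intervals that contain $j$. Thus $T_j$ can be read in $O(n+\log k)$ steps.

Our result is the following, see Theorem 12. Suppose that $k$, $u$ and $d$ are integral and bounded by $U$. Then a minimum cost packing can be found with high probability in time $m^{1+o(1)}\log^{O(1)}U$, as a schedule with at most $m(2\lceil\log_2k\rceil+1)$ records and at most $4m$ distinct trees. This is almost linear when $U$ is polynomial in $m$. Unlike the algorithm of [Gabow and Manu, 1998], ours is randomized and is not strongly polynomial.

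Short descriptions of packings were known to exist. By [van den Heuvel and Thomassé, 2012], the trees can be chosen so that each edge occupies one cyclic interval of indices. Their proof does not come with a polynomial time bound.

We now outline the method. Let $x$ be a sum of $k$ trees. As in [Fleischmann et al., 2026b], we split $x$ into a sum of $\lfloor k/2\rfloor$ trees and a sum of $\lceil k/2\rceil$ trees, and recurse. With capacities, both halves may use every edge, so the work may double at each level. We prevent this by choosing a *vertex* of the polytope of all splits. The two halves then lie on faces of the spanning tree polytope whose dimensions add up to at most the dimension of the face of $x$. On a face of dimension $D$, all but $2D$ edges can be contracted or deleted. So a whole level of the recursion involves fewer than $2m$ edges, however many subproblems it has.

To find such a vertex we use the sampling of guide trees, introduced in [Fleischmann et al., 2026a] and adapted to undirected graphs in [Fleischmann et al., 2026b]. In the latter paper the optimum is read from the last flow using the fact that it is a 0-1 vector. We give a different analysis, which recovers the exact optimum for arbitrary integer capacities. This analysis and the control of the recursion are the new ingredients.

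Section 2 contains the polyhedral lemmas, and Section 3 the recursion. Section 4 reduces each split to minimum cost flows and proves the main theorem. Section 5 derives some consequences.

As for notation, a tree is identified with its incidence vector, and $\chi_e$ is a unit vector. We write $x(A)=\sum_{e\in A}x(e)$, and $E(S)$ for the set of edges with both ends in $S$. We assume that $U\ge2$, and that one can draw a uniform integer from a range of size $(mU)^{O(1)}$.

## 2. SPLITTING A SUM OF TREES

The spanning tree polytope $P=P(G)$ is described by

$$x(E)=n-1,\qquad x(E(S))\le|S|-1\quad(\emptyset\ne S\subseteq V),\qquad x\ge0. \tag{5}$$

We use four classical facts, see [Edmonds, 1970] and Chapters 40, 42 and 46 of [Schrijver, 2003].

- **(P1)** Each one-dimensional face of $P$ is parallel to a vector $\chi_e-\chi_f$.
- **(P2)** Let $G_1$ and $G_2$ be connected graphs with the same edge set. For positive integers $k_1,k_2$ and an integer vector $x$, the polytope $\{y: y\in k_1P(G_1),\ x-y\in k_2P(G_2)\}$ has integer vertices. This is the polymatroid intersection theorem.
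- **(P3)** For a positive integer $k$, each integer point of $kP$ is a sum of $k$ spanning trees.
- **(P4)** A point $x\in kP$ minimizes a linear function $a$ over $kP$ if and only if $x(A)=k\,\mathrm{rank}(A)$ for each set of the form $A=\{e:a(e)\le\tau\}$.

2.1. **Faces and undecided edges.** For $x\in kP$, let $F(x)$ be the smallest face of $P$ that contains $x/k$. Let $L(x)$ be the linear space parallel to the affine hull of $F(x)$, and let $D(x)=\dim L(x)$. The point $x/k$ is in the relative interior of $F(x)$. We call an edge $e$ *undecided* if $0<x(e)<k$.

**Lemma 1.** *There are at most $2D(x)$ undecided edges. There are none if and only if $D(x)=0$, and then $x/k$ is a spanning tree.*

*Proof.* The space $L(x)$ is spanned by the directions of the one-dimensional faces of $F(x)$. By (P1) it has a basis of $D(x)$ vectors of the form $\chi_e-\chi_f$. These involve at most $2D(x)$ coordinates. Every other coordinate is constant on $F(x)$. The constant is 0 or 1, because the vertices of $F(x)$ are trees.

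If no edge is undecided, then $x/k$ is a 0-1 point of $P$, and so it is a vertex. □

2.2. **Properties of extreme splits.** Let $x$ be an integer point of $kP$, and let $k=k_1+k_2$ with $k_1,k_2$ positive integers. The polytope of *splits* of $x$ is

$$Y(x)=\{y:\ y\in k_1P,\ \ x-y\in k_2P\}. \tag{6}$$

It contains $k_1x/k$, and by (P2) its vertices are integral.

**Lemma 2.** *If $y$ is a vertex of $Y(x)$, then $F(y)$ and $F(x-y)$ are contained in $F(x)$, and*

$$D(y)+D(x-y)\le D(x). \tag{7}$$

*Proof.* The point $x/k$ is a convex combination of $y/k_1$ and $(x-y)/k_2$ with positive coefficients. Hence both points belong to $F(x)$, and both $L(y)$ and $L(x-y)$ are subspaces of $L(x)$.

Let $g\in L(y)\cap L(x-y)$. Then $y\pm\epsilon g\in Y(x)$ for small $\epsilon>0$. Since $y$ is a vertex, $g=0$. This gives (7). □

Any vertex will keep the schedule small. To have few distinct trees as well, number the edges $e_1,\dots,e_m$ once and for all, and set $c(e_i)=i$. A vertex of $Y(x)$ that minimizes $cy$ is called a *sorted split*.

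By (P1), $c$ is not constant on any one-dimensional face of $P$. So each face $F$ has a unique point $T^-(F)$ minimizing $c$ and a unique point $T^+(F)$ maximizing $c$. Both are trees.

**Lemma 3.** *Let $y$ be a sorted split of $x$, and let $F=F(x)$. If $D(x-y)=D(x)$, then $y=k_1T^-(F)$. If $D(y)=D(x)$, then $x-y=k_2T^+(F)$.*

*Proof.* Suppose that $D(x-y)=D(x)$. By Lemma 2 we have $F(x-y)=F$. The vector $g=k_1T^-(F)-y$ is in $L(x)$. For small $\epsilon>0$ we have $y+\epsilon g\in k_1P$ by convexity. We also have $x-y-\epsilon g\in k_2P$, because $(x-y)/k_2$ is in the relative interior of $F$.

The optimality of $y$ now gives $cg\ge0$. As $T^-(F)$ is the only minimizer of $c$ on $F$, we get $g=0$. The second statement is symmetric, since $y$ maximizes $c(x-y)$. □

## 3. THE ALGORITHM

In this section we assume that sorted splits can be computed.

Let $x\in kP$, and let $H$ be obtained from $G$ by contracting the edges with $x(e)=k$ and deleting those with $x(e)=0$. Consider the face of $P$ where the first edges have value 1 and the second have value 0. After dropping these constant coordinates, this face is $P(H)$. It contains $F(x)$, so the splits of $x$ can be computed in $H$, and the dimensions are the same in both graphs. The graph $H$ is connected. It has no loops, because each of its edges has a positive value.

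The procedure below receives a graph $H$, an interval $I$, and an integer point $z\in|I|\,P(H)$. It is first called with $(G,\{1,\dots,k\},x)$.

**Algorithm A**

- **Step 1.** Record at $I$ every edge $e$ with $z(e)=|I|$, and contract it. Delete every edge with $z(e)=0$. Continue to write $H$ and $z$ for what remains.
- **Step 2.** If $H$ has no edges, make $I$ a leaf and return.
- **Step 3.** Let $I_1,I_2$ be the two halves of $I$. Find a sorted split $y$ of $z$ in $H$, with $k_1=|I_1|$ and $k_2=|I_2|$.
- **Step 4.** Call the procedure with $(H,I_1,y)$ and with $(H,I_2,z-y)$.

If $|I|=1$, no edge survives Step 1. So Step 3 is reached only at depths $0,\dots,h-1$, where $h=\lceil\log_2k\rceil$.

For the analysis, extend the vector received by the call for $I$ to a vector $x_I$ on $E$. Give it the value $|I|$ on the edges contracted by the ancestors of $I$, and 0 on the edges they deleted. Then $x_I\in|I|\,P$ and $x_I=x_{I_1}+x_{I_2}$. Moreover $x_{I_1}$ is a sorted split of $x_I$.

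**Theorem 4.** *Algorithm A produces a schedule of spanning trees with $T_1+\dots+T_k=x$. It has at most $m(2h+1)$ records. The graphs treated in Step 3 have at most $2mh$ edges in total, and the other steps take $O(m(h+1))$ operations.*

*Proof.* At a leaf $I$, the vector $x_I/|I|$ is a spanning tree by Lemma 1. Its edges are those recorded at $I$ and at its ancestors. Adding $x_I$ over all leaves gives $x$.

By Lemma 2 and induction, the numbers $D(x_I)$ for the intervals of any one depth add up to at most $D(x)\le m-1$. By Lemma 1, the graphs that reach Step 3 at this depth have fewer than $2m$ edges altogether. This gives the total $2mh$. Outside Step 3, the work of a call is linear in the size of the graph that it receives, and each graph of Step 3 is passed to two calls.

Finally fix an edge $e$, and suppose that it is undecided at $t_e$ intervals. This family of intervals is closed under taking parents. Hence $e$ is contracted or deleted in exactly $t_e+1$ calls. The number of records is at most $\sum_e(t_e+1)\le2mh+m$. □

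**Theorem 5.** *The schedule contains at most $4m$ distinct trees.*

*Proof.* An interval with $D(x_I)=0$ has one tree. We prove by induction on $D$ that an interval with $D(x_I)=D\ge1$ has at most $4D-2$ distinct trees. All of them are vertices of $F=F(x_I)$, which settles the case $D=1$.

Let $D\ge2$. Starting at $I$, move to a child of dimension $D$ for as long as there is one. The face remains $F$ during this descent. By Lemma 3, each sibling left behind consists of copies of $T^-(F)$ or of $T^+(F)$. These siblings contribute at most two distinct trees.

The descent ends at an interval whose children have dimensions $D_1,D_2<D$, with $D_1+D_2\le D$. There are three cases.

- If both are positive, the count is at most $2+(4D_1-2)+(4D_2-2)$.
- If exactly one is positive, it is at most $2+1+4(D-1)-2$.
- If both are zero, it is at most $4$.

Each of these numbers is at most $4D-2$. □

## 4. SOLVING THE SPLITTING PROBLEMS

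We treat a slightly more general problem, which also covers (2)-(4). Let $G_1$ and $G_2$ be connected loopless graphs with the same set $E$ of $m\ge1$ edges. We look for an optimal vertex of

$$\min wy,\qquad y\in Y=\{y:\ y\in k_1P(G_1),\ \ x-y\in k_2P(G_2)\}. \tag{8}$$

Here $k_1,k_2$ are positive integers and $x,w$ are integer vectors, all bounded by $U$ in absolute value. We assume that $Y\neq\emptyset$. By (P2), the vertices of $Y$ are integer points of $[0,U]^E$.

Sections 4.1 and 4.2 give a capacitated form of Lemmas 4.3 and 4.5 of [Fleischmann et al., 2026b]. The idea is theirs. We include a network and full proofs because they state these lemmas for unit capacities.

4.1. **A network associated with a tree.** Fix a spanning tree $T$ of a graph $G$ with $n\ge 2$ vertices, and an integer $\ell\ge2\log_2n$.

We define a family of subtrees called *pieces*. The tree $T$ is the piece of level 1. In each piece $C$ choose a *center* $a_C$ such that every component of $C-a_C$ has at most $|C|/2$ vertices. The components with at least two vertices are pieces of the next level. There are at most $\log_2n\le\ell/2$ levels, and the pieces of one level are disjoint.

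For an edge $e=vw$ of $G$, let $C(e)$ be the deepest piece that contains both $v$ and $w$. Its center lies on the path of $T$ between $v$ and $w$.

The acyclic network $N_T$ has three kinds of nodes.

- There is a *sink* for each edge of $T$.
- There is an *inner node* $(C,v)$ for each piece $C$ and each vertex $v\ne a_C$ of $C$. Let $v'$ be the neighbor of $v$ on the path to $a_C$. Then $(C,v)$ has an arc to the sink $vv'$, and also an arc to $(C,v')$ if $v'\ne a_C$.
- There is a *source* for each edge $e=vw$ of $G$. It has arcs to those of $(C(e),v)$ and $(C(e),w)$ that exist.

Inner nodes and sinks have capacity one, and arcs are uncapacitated. This network has size $O(m+n\log n)$ and can be built in $O(m\log n)$ time.

Let $Q_T$ be the set of vectors $q\ge0$ with $q(E)=n-1$ such that the amounts $q(e)$ can be sent simultaneously from the sources $e$ to the sinks.

**Lemma 6.** $P\subseteq Q_T$.

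*Proof.* Since $Q_T$ is convex, it is enough to consider a spanning tree $B$. By Menger's theorem, we have to show that $|X|\ge n-1$ for every node set $X$ that meets all paths from the sources of $B$ to the sinks.

Assign vectors of $\mathbb R^V$ to the nodes. A source or a sink $vw$ gets $\chi_v-\chi_w$, with either sign. An inner node $(C,v)$ gets $\chi_v-\chi_{a_C}$. The vector of any node other than a sink is a linear combination of the vectors of its out-neighbors.

By induction in reverse topological order, if $X$ meets all paths from a node to the sinks, then the vectors of $X$ span the vector of that node. So they span the $n-1$ independent vectors of $B$, and $|X|\ge n-1$. □

**Lemma 7.** *If $q\in Q_T$, then $(\ell-1)T+q\in\ell P$.*

*Proof.* Only the inequalities for the sets $S$ in (5) need checking. Suppose that the forest $T[S]$ has $r$ components, so that it has $|S|-r$ edges. The required inequality is

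$$q(E(S))\le|S|-r+\ell(r-1). \tag{9}$$

We build a set $X$ of sinks and inner nodes that separates the sources in $E(S)$ from the sinks. First put in $X$ the $|S|-r$ sinks of $T[S]$. Next consider each piece $C$ that meets at least two components of $T[S]$, and each component $K$ that meets $C$ and does not contain $a_C$. Add to $X$ the node $(C,t)$, where $t$ is the vertex of the subtree $K\cap C$ closest to $a_C$.

Take a path from a source $e=vw\in E(S)$ to a sink. Say that it enters $(C,v)$, where $C=C(e)$, and let $K$ be the component of $v$.

- If $a_C\in K$, the path ends at a sink that is an edge of $K$, and this sink is in $X$.
- If $a_C\notin K$, then $w\notin K$, because $a_C$ lies between $v$ and $w$. So $C$ meets two components. The path either ends at an edge of $K$ or passes through $(C,t)$.

Therefore $q(E(S))\le|X|$.

It remains to count the inner nodes of $X$. Fix a level, and suppose that $b$ of its pieces meet at least two components. Consider the intersection graph of these pieces and the $r$ components. It is chordal, being an intersection graph of subtrees of a tree. It is also bipartite, so it is a forest. Its number $s$ of edges satisfies $2b\le s\le b+r-1$, and thus $s\le2(r-1)$. There are at most $\ell/2$ levels, so (9) follows. □

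4.2. **Moving the tree.** We use two known subroutines.

- A flow of integer value in a network with $M$ arcs can be rounded at random to an integer flow of the same value, in $O(M\log M)$ operations. Each arc is rounded up or down, and its expectation is preserved [Kang and Payor, 2015].
- A multigraph that is a union of $\ell$ disjoint spanning trees can be partitioned into them in $O(\ell^4n\log^2n)$ time plus $O(\ell\log n)$ maximum flows on networks of size $O(\ell n)$ [Arkhipov and Kolmogorov, 2026].

**Lemma 8.** *Let $k$ be a positive integer. Suppose that we are given $y\in kQ_T$, together with an integer flow that routes it in $N_T$ with the capacities multiplied by $k$. With one call to each subroutine we can draw a spanning tree $T'$ such that*

$$\mathbb E[kT']=\Big(1-\frac1\ell\Big)kT+\frac1\ell\,y. \tag{10}$$

*Proof.* Divide the flow by $k$, add a common source and a common sink, and represent node capacities by arcs. This flow has value $n-1$. Rounding it gives an integer vector $q\in Q_T$ with $\mathbb E[q]=y/k$.

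By Lemma 7 and (P3), the vector $(\ell-1)T+q$ is a sum of $\ell$ spanning trees. Compute them, and let $T'$ be one of them chosen uniformly. □

4.3. **Finding an optimal vertex.** Let $\eta\in(0,1/2]$ be the allowed probability of failure. We first make the optimum unique, by the argument of [Klivans and Spielman, 2001].

**Lemma 9.** *Let $R=\lceil2mU/\eta\rceil$, and choose the numbers $\rho(e)$ independently and uniformly from $\{1,\dots,R\}$. With probability at least $1-\eta/2$, the function $(mUR+1)w+\rho$ has a unique minimizer over $Y$. In that case the minimizer is an optimal vertex of (8).*

*Proof.* For every vertex $y$, the number $wy$ is an integer and $0\le\rho y\le mUR$. This proves the second statement.

For the first, fix all values of $\rho$ except $\rho(e)$. The optimal value is a concave piecewise linear function of $\rho(e)$, with slopes in $\{0,\dots,U\}$. So it has at most $U$ breakpoints. Two minimizers can differ at $e$ only if $\rho(e)$ is a breakpoint. Hence the probability of having two minimizers is at most $mU/R\le\eta/2$. □

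The next lemma is the weight splitting theorem of [Frank, 1981], in the form that we need.

**Lemma 10.** *Let $a$ be an integer vector, and suppose that $y^*$ minimizes $a$ over $Y$. There is an integer vector $\pi$ with $\|\pi\|_\infty\le2m\|a\|_\infty$ such that $y^*$ minimizes $a+\pi$ over $k_1P(G_1)$, and $x-y^*$ minimizes $\pi$ over $k_2P(G_2)$.*

*Proof.* Write the constraints as $y\in k_1P(G_1)$, $z\in k_2P(G_2)$, $y+z=x$. Linear programming duality, applied to the last equations, gives a real vector $\pi^0$ with the two minimizing properties. By (P4), these properties also hold for any $\pi$ that satisfies

$$\begin{aligned}\pi(e)-\pi(f)&\le0&&\text{whenever }\pi^0(e)\le\pi^0(f),\\ \pi(e)-\pi(f)&\le a(f)-a(e)&&\text{whenever }(a+\pi^0)(e)\le(a+\pi^0)(f).\end{aligned}$$

This system of difference constraints is satisfied by $\pi^0$. Its right-hand sides are integers of absolute value at most $2\|a\|_\infty$. Shortest path distances give an integer solution within the stated bound. □

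Set $\ell=2\lceil\log_2(m+1)\rceil$, which is large enough for both graphs. The algorithm keeps one tree of each graph.

**Algorithm B**

- **Step 0.** Replace $w$ by the function of Lemma 9, and let $W=\max\{1,\|w\|_\infty\}$. Set $N=\lceil\ell\ln(40m^3U^2W/\eta)\rceil$ and $t=0$. Choose any spanning trees $A$ of $G_1$ and $B$ of $G_2$.
- **Step 1.** Find an integer optimum $y$ of
$$\min wy,\qquad y\in k_1Q_A,\quad x-y\in k_2Q_B. \tag{11}$$
- **Step 2.** If $t=N$, return $y$.
- **Step 3.** Apply Lemma 8 to $(A,k_1,y)$ and to $(B,k_2,x-y)$, and replace $A$ and $B$ by the trees obtained. Increase $t$ by one and go to Step 1.

Problem (11) is a single minimum cost flow problem. Take $N_A$ and $N_B$, with their capacities multiplied by $k_1$ and $k_2$. For each edge $e$ add a node with supply $x(e)$. Join it to the source $e$ of $N_A$ by an arc of cost $w(e)$, and to the source $e$ of $N_B$ by an arc of cost zero.

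Since $Y\ne\emptyset$, the total supply equals the total capacity of the sinks. So each of the two networks receives the right total amount. By Lemma 6, every point of $Y$ is feasible for (11).

In general the optimum of (11) is not in $Y$. The next theorem shows that after $N$ rounds it is likely to be exactly the optimum of (8).

**Theorem 11.** *With probability at least $1-\eta$, Algorithm B returns an optimal vertex of (8).*

*Proof.* Condition on the perturbed function $w$ having a unique minimizer $y^*$ over $Y$. Let $A_t,B_t,y_t$ be the trees and the vector in Step 1 of round $t$. Since $y^*$ is feasible for (11),

$$w(y_t-y^*)\le0. \tag{12}$$

Fix an edge $e$. For $s\in\{+1,-1\}$ define $a^s=Uw+s\chi_e$. Every vertex $y\ne y^*$ of $Y$ has $w(y-y^*)\ge1$ and $|y(e)-y^*(e)|\le U$. So $y^*$ also minimizes $a^s$ over $Y$. Let $\pi^s$ be given by Lemma 10, and define the affine function

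$$\varphi^s(y,z)=(a^s+\pi^s)(y-y^*)+\pi^s\big(z-(x-y^*)\big).$$

It is nonnegative on $k_1P(G_1)\times k_2P(G_2)$. Also $\varphi^s(y,x-y)=a^s(y-y^*)$ for every vector $y$.

Put $\Phi^s_t=\varphi^s(k_1A_t,k_2B_t)$, which is a nonnegative integer. By (10),

$$\mathbb E\big[\Phi^s_{t+1}\mid A_t,B_t,y_t\big]=\Big(1-\frac1\ell\Big)\Phi_t^s+\frac1\ell\,a^s(y_t-y^*). \tag{13}$$

For $t=N$, we read (13) as referring to one more execution of Step 3. Let $\Phi_t=\Phi_t^{+1}+\Phi_t^{-1}$. We use (13) twice.

First, add it over the two signs. Since $a^{+1}+a^{-1}=2Uw$, inequality (12) gives

$$\mathbb E[\Phi_{t+1}]\le(1-1/\ell)\,\mathbb E[\Phi_t].$$

The bound in Lemma 10 gives $\Phi_0\le2(4m+1)(UW+1)mU\le20m^2U^2W$. As $\Phi_N$ is a nonnegative integer,

$$\Pr[\Phi_N\ne0]\le20m^2U^2W\exp(-N/\ell)\le\frac{\eta}{2m}.$$

Second, suppose that $\Phi_N=0$, so that $\Phi_N^s=0$ for both signs. The left-hand side of (13) is nonnegative, and hence $a^s(y_N-y^*)\ge0$. Together with (12) this yields

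$$s\big(y_N(e)-y^*(e)\big)\ge Uw(y^*-y_N)\ge0\qquad\text{for }s=\pm1.$$

Thus $y_N(e)=y^*(e)$.

A union bound over the edges gives $\Pr[y_N\ne y^*]\le\eta/2$. Lemma 9 accounts for the other $\eta/2$. □

4.4. **Complexity analysis.** Algorithm B has $O(\ell\log(mU/\eta))$ rounds. Each consists of one minimum cost flow on $O(m\ell)$ arcs and two applications of Lemma 8. So it solves flow problems with $m\log^{O(1)}(mU/\eta)$ arcs in total, and its other work has the same bound. All numbers are at most $(mU/\eta)^{O(1)}$.

A minimum cost flow with $M$ arcs and integer data bounded by $Z$ can be found in $M^{1+o(1)}\log^2Z$ time [Chen et al., 2022], and this can be done deterministically [van den Brand et al., 2023].

**Theorem 12.** *Let $k\ge1$, $u\ge0$ and $d\ge0$ be integral and bounded by $U$, and fix $\gamma>0$. There is a randomized algorithm that, with probability at least $1-(mU)^{-\gamma}$, either reports correctly that (2)-(4) is infeasible, or returns an integer optimum $x$ and a schedule with $T_1+\dots+T_k=x$. The schedule has at most $m(2\lceil\log_2k\rceil+1)$ records and at most $4m$ distinct trees.*

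*The algorithm solves minimum cost flow problems with $m\log^{O(1)}(mU)$ arcs in total and with integer data bounded by $(mU)^{O(1)}$. It takes $m\log^{O(1)}(mU)$ additional time. In particular it runs in time $m^{1+o(1)}\log^{O(1)}U$.*

*Proof.* By the theorem of Tutte and Nash-Williams, a vector $x\ge0$ satisfies (3) if and only if it dominates a point of $kP$. Since $d\ge0$, it is enough to minimize $dx$ over $\{x\in kP:x\le u\}$. If $u=0$ this set is empty, so assume that $u(E)\ge1$.

Let $G_1$ be $G$ together with a spanning star of new edges, each of capacity $k$ and cost $mU^2+1$. Write $u'$ for the extended capacities. Let $G_2$ be the graph with two vertices in which all the edges of $G_1$ are parallel. Take $k_1=k$ and $k_2=u(E)$, and use $u'$ as the vector $x$ of (8). Then

$$Y=\{y\in kP(G_1):\ y\le u'\}\neq\emptyset.$$

Apply Algorithm B with the extended costs. If (2)-(4) is feasible, the face of $Y$ where the new edges are zero is nonempty, and its points cost at most $mU^2$. An optimal integer vertex then uses no new edge, and it solves (2)-(4). If (2)-(4) is infeasible, every point of $Y$ uses a new edge. So we obtain either $x$ or the answer that there is no packing.

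Now run Algorithm A on $x$, using Algorithm B with $G_1=G_2=H$ and $w=c$ in Step 3. As long as no call fails, Theorem 4 shows that there are at most $2mh$ calls, on graphs with at most $2mh$ edges in total. Take $\eta=(mU)^{-\gamma}/(2mh+2)$ in every call, including the first one. A union bound gives the probability of success.

The bounds on the output are those of Theorems 4 and 5. The bounds on the work follow by adding over all calls. A run that exceeds them, or meets an invalid subproblem, has failed and is stopped. □

## 5. SOME CONSEQUENCES

In this section packings are returned as schedules. A *fractional packing* gives nonnegative weights to spanning trees so that the load on each edge is at most its capacity. Its largest total weight is $\sigma$.

**Corollary 13.** *For integer capacities bounded by $U$, each of the following can be found with high probability in time $m^{1+o(1)}\log^{O(1)}U$:*

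- a) *a packing with the maximum number of trees;*
- b) *a fractional packing of weight exactly $\sigma$, with at most $4m$ distinct trees;*
- c) *a smallest family of forests that contains each edge $e$ exactly $u(e)$ times.*

*Proof.* For a), use binary search on $k\le mU$.

For b), apply a) to the capacities $n^2u$. This gives $\lfloor n^2\sigma\rfloor$. By (1), $\sigma$ is a fraction $a/b$ with $b<n$. Two such fractions differ by more than $1/n^2$, so $a$ and $b$ can be found by trying each $b$. If $a>0$, pack $a$ trees in the capacities $bu$ and give each of them the weight $1/b$.

For c), give cost zero to the edges of $G$, and add a spanning star whose edges have capacity $k$ and cost one. Every forest can be completed to a spanning tree with edges of the star. So $k$ forests suffice if and only if a cheapest packing of $k$ trees uses all the capacity of $G$. Find the least such $k$ by binary search, and discard the records of the star. □

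Theorem 12 also decomposes points of $P$. If $x\in P$ and $kx$ is integral, take $u=kx$. For an arbitrary $x\in P$ and $0<\epsilon\le1/2$, take $k=\lceil2m/\epsilon\rceil$ and $u=\lceil kx\rceil$. The average $x'$ of the trees satisfies $x'(e)\le x(e)+1/k$ for all $e$, and $x'(E)=x(E)$. Hence $\|x'-x\|_1\le\epsilon$. The time is $m^{1+o(1)}\log^{O(1)}(1/\epsilon)$, which is polylogarithmic in $1/\epsilon$.

Such a decomposition is the first step of the swap rounding method of [Chekuri et al., 2010]. The fast version in [Chekuri et al., 2021] takes $\tilde O(m/\epsilon^2)$ time and allows the marginals to grow by a factor $1+\epsilon$. We can make them exact.

**Corollary 14.** *Let $x\in P$, and let $k\ge2$ be an integer such that $kx$ is integral. In expected time $m^{1+o(1)}\log^{O(1)}k$ one can draw a spanning tree $T$ with $\Pr[e\in T]=x(e)$ for every edge $e$, and such that for every $J\subseteq E$,*

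$$\Pr[J\subseteq T]\le\prod_{e\in J}x(e),\qquad\Pr[J\cap T=\emptyset]\le\prod_{e\in J}\big(1-x(e)\big). \tag{14}$$

*Proof.* Compute a schedule for $kx$ and verify it. A traversal of the intervals, using a union-find structure with undoing, checks that every leaf gives a spanning tree. Adding the lengths of the intervals of each edge checks the multiplicities. Repeat until both checks succeed.

Now process the intervals from the leaves to the root, replacing the trees of each interval by copies of a single tree. At an interval $I$, the two children give spanning trees $B_1,B_2$ of the graph $H$ of Step 3. While they differ, find $e\in B_1\setminus B_2$ and $f\in B_2\setminus B_1$ such that $B_1-e+f$ and $B_2-f+e$ are both trees. Make the second exchange with probability $|I_1|/|I|$, and the first one otherwise. This merge takes time nearly linear in the size of $H$ [Ene and Nguyen, 2019]. By Theorem 4, all the merges fit in the time bound.

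The average of the $k$ current trees is a martingale that starts at $x$ and ends at a tree $T$. Each step changes two coordinates by opposite amounts. It is proved in [Chekuri et al., 2010] that any such process in $[0,1]^E$ satisfies (14). □

Sections 2 and 3 hold for the bases of any matroid; graphs are needed only to compute the splits quickly. We do not know whether Theorem 12 has a deterministic or a strongly polynomial version with an almost linear bound. The proof also does not extend to arborescences, since Lemma 1 depends on (P1).

## REFERENCES

[Arkhipov and Kolmogorov, 2026] Arkhipov, P. and Kolmogorov, V. (2026). Faster algorithms for packing forests in graphs and related problems. In *Proc. SODA*, pages 4023–4042.

[Barahona, 1995] Barahona, F. (1995). Packing spanning trees. *Math. Oper. Res.*, 20:104–115.

[Barahona, 2006] Barahona, F. (2006). Network reinforcement. *Math. Program.*, 105:181–200.

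[Chandrasekaran and Sagar, 2026] Chandrasekaran, K. and Sagar, H. (2026). Canonical cut hierarchy in almost-linear time via reduction to max-flow. arXiv:2611.08466.

[Chekuri and Quanrud, 2017] Chekuri, C. and Quanrud, K. (2017). Near-linear time approximation schemes for some implicit fractional packing problems. In *Proc. SODA*.

[Chekuri et al., 2021] Chekuri, C., Quanrud, K., and Torres, M. R. (2021). Fast approximation algorithms for bounded degree and crossing spanning tree problems. In *Proc. APPROX/RANDOM*.

[Chekuri et al., 2010] Chekuri, C., Vondrák, J., and Zenklusen, R. (2010). Dependent randomized rounding via exchange properties of combinatorial structures. In *Proc. FOCS*.

[Chen et al., 2022] Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., and Sachdeva, S. (2022). Maximum flow and minimum-cost flow in almost-linear time. In *Proc. FOCS*.

[Cunningham, 1985] Cunningham, W. H. (1985). Optimal attack and reinforcement of a network. *J. ACM*, 32:549–561.

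[Edmonds, 1970] Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and their Applications*, pages 69–87. Gordon and Breach.

[Ene and Nguyen, 2019] Ene, A. and Nguyen, H. L. (2019). Towards nearly-linear time algorithms for submodular maximization with a matroid constraint. In *Proc. ICALP*.

[Fleischmann et al., 2026a] Fleischmann, H., Li, J., Saranurak, T., and Wang, B. (2026). Directed global minimum cut in almost-linear time. arXiv:2610.10898.

[Fleischmann et al., 2026b] Fleischmann, H., Saranurak, T., Wang, B., and Zhou, Z. (2026). Exact (min-cost) arborescence packing and tree packing in almost-linear time. arXiv:2612.22926.

[Frank, 1981] Frank, A. (1981). A weighted matroid intersection algorithm. *J. Algorithms*, 2:328–336.

[Gabow, 1998] Gabow, H. N. (1998). Algorithms for graphic polymatroids and parametric $\overline s$-sets. *J. Algorithms*, 26:48–86.

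[Gabow and Manu, 1998] Gabow, H. N. and Manu, K. S. (1998). Packing algorithms for arborescences (and spanning trees) in capacitated graphs. *Math. Program.*, 82:83–109.

[Kang and Payor, 2015] Kang, D. and Payor, J. (2015). Flow rounding. arXiv:1507.08139.

[Klivans and Spielman, 2001] Klivans, A. R. and Spielman, D. A. (2001). Randomness efficient identity testing of multivariate polynomials. In *Proc. STOC*.

[Nash-Williams, 1961] Nash-Williams, C. St. J. A. (1961). Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.*, 36:445–450.

[Schrijver, 2003] Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

[Tutte, 1961] Tutte, W. T. (1961). On the problem of decomposing a graph into $n$ connected factors. *J. London Math. Soc.*, 36:221–230.

[van den Brand et al., 2023] van den Brand, J., Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., Sachdeva, S., and Sidford, A. (2023). A deterministic almost-linear time algorithm for minimum-cost flow. In *Proc. FOCS*.

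[van den Heuvel and Thomassé, 2012] van den Heuvel, J. and Thomassé, S. (2012). Cyclic orderings and cyclic arboricity of matroids. *J. Combin. Theory Ser. B*, 102:638–646.
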